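# Jacobian-Batch Noise: Efficiency Bounds for Stochastic Approximation in GMM Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SLIM algorithm of Chen et al. (2025) estimates $d$ parameters from $m$ moments by stochastic approximation. Its variance contains a term, absent from full-sample GMM, that comes from estimating the Jacobian on a mini-batch. We ask whether any recursion can avoid this noise. For smooth recursions that compute GMM with $B$ observations per update and $k$ auxiliary variables, we derive a lower bound of order $1/B$ on the excess variance. Its constant is sharp for every $k$. Under nondegeneracy conditions, and with $r=m-d$, we find three exact thresholds. The noise can be made arbitrarily small at a fixed batch size if and only if $k\ge dr/(d+1)$. It can be removed near a given distribution if and only if $k\ge r$. It can be removed by a recursion that is stable for every direction of the Jacobian if and only if $k\ge m$. The last obstruction is topological.

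**Keywords:** generalized method of moments, stochastic approximation, U-statistics, efficiency bound, statistical curvature

## 1 Introduction

The recursion of Robbins and Monro (1951) costs nothing in first-order precision when it is applied to M-estimation. The update

$$\theta_t=\theta_{t-1}-\gamma_t\,\partial\ell(z_t,\theta_{t-1})/\partial\theta$$

uses one observation and remembers only the current parameter. Yet the average of its iterates has the asymptotic variance of the full-sample estimator (Polyak and Juditsky, 1992).

Moment restrictions $\mathbb E[g(z,\theta_0)]=0$ are harder, because the gradient of the GMM criterion of Hansen (1982) is a product of two expectations. The SLIM algorithm of Chen et al. (2025) estimates the factors from independent batches, with $B_G$ observations for the Jacobian and $B_g$ for the moments. After $N$ updates, its computational variance is

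$$\underbrace{\frac{V}{NB_g}}_{\text{moment-batch noise}}+\underbrace{\frac{V_G}{NB_gB_G}}_{\text{Jacobian-batch noise}},\tag{1}$$

where $V$ is the GMM variance and $V_G$ measures the variability of the Jacobian. In their empirical application, the second term makes up 45% of the estimated variance of the main coefficient.

Is this term a feature of SLIM, or must every recursion pay something like it? If it can be avoided, how much must the algorithm remember? We study all smooth recursions that draw $B$ observations per update and carry $k$ variables besides $\theta$.

Without auxiliary variables, the noise is in general unavoidable. Every recursion that computes GMM has variance per observation at least $V+K/(B-1)$, for an explicit matrix $K$. The constant is sharp. Under efficient weighting, it is also a local minimax constant over all consistent recursions. We obtain the sharp constant for every $k$ as well. Under nondegeneracy conditions, with $r=m-d$ overidentifying restrictions, removing the noise has the following exact cost.

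| Requirement | Smallest $k$ |
|---|---|
| Arbitrarily small noise at a fixed batch size, near a given distribution | $\lceil dr/(d+1)\rceil$ |
| No noise, near a given distribution | $r$ |
| No noise, with stability for every direction of the Jacobian | $m$ |

Earlier work supplies algorithms rather than lower bounds. Chen et al. (2023), Leung, Chan and Shao (2025), and Nguyen (2026) attain GMM efficiency by carrying running estimates of the Jacobian and the weighting matrix, which takes order $m^2$ variables. In reinforcement learning, the two-batch device goes back to Baird (1995), and Sutton et al. (2009) replace it with one auxiliary weight per moment. The upper bound in the last row of the table is their recursion, written for GMM. The estimating equations of Imbens (1997) also use $m$ multipliers. We know of no earlier proof that this number is necessary, and of no earlier bound on the noise.

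The bound of Chamberlain (1987) covers all estimators and so cannot detect a cost that is specific to recursions. Our approach is closer to the theory of estimating functions (Godambe, 1960) and to the higher-derivative bounds of Bhattacharyya (1946). The matrix $K$ is a curvature in the spirit of Efron (1975). It involves the orthogonalized Jacobian of Kleibergen (2005), which also appears in the many-moment variance of Newey and Windmeijer (2009). We count memory in smooth real variables, as Abelson (1980) counts communication. Bounds that count bits, such as those of Diakonikolas et al. (2019) and Wu, Wang and Deng (2026), concern rates in other statistical problems.

Section 2 defines the class of algorithms. Section 3 states the efficiency bounds, and Section 4 the three thresholds. Section 5 gives an example, and Section 6 concludes. Appendix A proves the theorems, and Appendix B contains the supporting lemmas.

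## 2 Stochastic Approximation for GMM

### 2.1 Setting

Let $g(z,\theta)\in\mathbb R^m$, where $\theta$ lies in an open set $\Theta\subset\mathbb R^d$, and write $G(z,\theta)=\partial g(z,\theta)/\partial\theta'$. If $\mathbb E_P[g(z,\theta_P)]=0$, let $G_P$ and $\Omega_P$ be the means of $G$ and $gg'$ at $\theta_P$. We treat *fixed weighting*, $W_P=W>0$, and *efficient weighting*, $W_P=\Omega_P^{-1}$, together. Put

$$\Gamma_P=G_P'W_PG_P,\qquad A_P=W_PG_P\Gamma_P^{-1},\qquad V_P=A_P'\Omega_PA_P .$$

GMM has influence function $-A_P'g(z,\theta_P)$ and variance $V_P$. The subscript $0$ refers to a reference distribution $P_0$, and $L_0^2(P)$ denotes the square-integrable functions with mean zero under $P$.

**Assumption 1 (Moment Model).** $\mathbb E_0[g(z,\theta_0)]=0$, $G_0$ has rank $d$, and $\Omega_0>0$. The maps sending $\theta$ to $g(\cdot,\theta)$, to $G(\cdot,\theta)$ and, under efficient weighting, to $gg'(\cdot,\theta)$ are continuously differentiable into $L^2(P_0)$.

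Let $\mathcal P_\delta$ contain the distributions $P=(1+f)P_0$ with $\|f\|_\infty<\delta$ that satisfy the moment restrictions at some $\theta_P$ with $\|\theta_P-\theta_0\|<\delta$. We take $\delta<1$ small enough that $\theta_P$ is unique and $A_P$ is defined.

### 2.2 Algorithms

A *recursion* with batch size $B$ and $k$ auxiliary variables has state $s=(\theta,\eta)\in\Theta\times\mathbb R^k$ and update

$$s_t=s_{t-1}-\gamma_t\,h(s_{t-1};z_{t1},\dots,z_{tB}),\tag{2}$$

with independent draws from $P$. The map $s\mapsto h(s;\cdot)$ is continuously differentiable into $L^2(P_0^B)$ and is otherwise arbitrary. It need not be built from $g$ and $G$, and it may be tuned to $P_0$. The running average of the iterates does not enter the update and is not counted in $k$. Write $U(s,P)=\mathbb E_P[h(s;\cdot)]$.

**Assumption 2 (Consistency).** For some $\delta>0$ there is an equilibrium $s_P=(\theta_P,\eta_P)$, continuous on $\mathcal P_\delta$ with respect to $\|f\|_\infty$, such that $U(s_P,P)=0$ and $H_P=\partial U(s_P,P)/\partial s'$ is nonsingular.

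We call such a recursion *consistent*. It is *stable* if the eigenvalues of every $H_P$ have positive real parts. Let $M_P$ be the first $d$ rows of $H_P^{-1}$, and define

$$\phi_P=M_Ph(s_P;\cdot),\qquad \psi_P(z)=\sum_{i=1}^B\mathbb E_P[\phi_P\mid z_i=z],\qquad \Lambda_P=B\operatorname{Var}_P(\phi_P).$$

Whenever the central limit theorem of Polyak and Juditsky (1992) applies, $\Lambda_P$ is the asymptotic variance of $\sqrt{NB}(\bar\theta_N-\theta_P)$, where $\bar\theta_N$ averages $N$ iterates. Our results concern the matrix $\Lambda_P$ itself and do not use the conditions of that theorem.

The function $-\psi_P$ is the influence function of the equilibrium value of $\theta$. It therefore describes the estimator that the recursion targets when it resamples a fixed dataset. A consistent recursion *computes GMM* if $\psi_P=A_P'g(\cdot,\theta_P)$ on $\mathcal P_\delta$.

Since $B^{-1}\sum_i\psi_P(z_i)$ is an orthogonal projection of $\phi_P$,

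$$\Lambda_P=\operatorname{Var}_P(\psi_P)+\Xi_P,\qquad \Xi_P=B\operatorname{Var}_P\Big(\phi_P-\frac1B\sum_i\psi_P(z_i)\Big).$$

We call $\Xi_P$ the *Jacobian-batch noise* of the recursion. If the recursion computes GMM, then $\Lambda_P=V_P+\Xi_P$.

## 3 Efficiency Bounds

The bound measures how fast the combination of moments used by GMM turns when the distribution changes. With all functions evaluated at $\theta_0$, define

$$\mathcal M=\{\mu\in\mathbb R^m:A_0'\mu=0\},\qquad \mathcal T=\{t\in L_0^2(P_0):\mathbb E_0[gt]=0\}.$$

The space $\mathcal M$ consists of the $r$ overidentifying directions and carries the inner product $\mu'\Omega_0^{-1}\tilde\mu$. The space $\mathcal T$ consists of the perturbations of $P_0$ that preserve the moment restrictions at $\theta_0$.

Let $D(z)=G(z,\theta_0)$ under fixed weighting and $D(z)=G(z,\theta_0)-gg'W_0G_0$ under efficient weighting. Let $D^\perp$ be the residual from regressing each entry of $D$ on $(1,g')$. For $\mu\in\mathcal M$, set

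$$c_\mu(z)=\Gamma_0^{-1}D^\perp(z)'W_0\mu\in\mathbb R^d .$$

Take a subspace $\mathcal M_*\subset\mathcal M$ with orthonormal basis $(\mu_a)$, and a closed subspace $\mathcal T_*\subset\mathcal T$ with orthogonal projection $\Pi_*$. Define

$$K(\mathcal M_*,\mathcal T_*)=\sum_a\mathbb E_0\big[(\Pi_*c_{\mu_a})(\Pi_*c_{\mu_a})'\big].$$

In particular, with $\Omega^\perp=\Omega_0-\Omega_0A_0V_0^{-1}A_0'\Omega_0$,

$$K:=K(\mathcal M,\mathcal T)=\Gamma_0^{-1}\,\mathbb E_0\big[D^{\perp\prime}W_0\Omega^\perp W_0D^\perp\big]\,\Gamma_0^{-1}.\tag{3}$$

**Theorem 1 (Sharp Bound).** Let Assumption 1 hold.

(i) Suppose that a recursion with $B\ge2$ and $k$ auxiliary variables computes GMM. Then there are subspaces $\mathcal M_*$ and $\mathcal T_*$, each of codimension at most $k$, such that

$$\Xi_0\succeq\frac{K(\mathcal M_*,\mathcal T_*)}{B-1}.$$

(ii) Conversely, fix any two such subspaces. For all large $B$ there are stable recursions with $k$ auxiliary variables that compute GMM on a common $\mathcal P_\delta$ and satisfy

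$$\Xi_0=\frac{K(\mathcal M_*,\mathcal T_*)}{B-1}+O(B^{-2}).$$

For $k=0$, the theorem gives $\Lambda_0\succeq V_0+K/(B-1)$.

For $d=1$, let $\sigma_1^2\ge\dots\ge\sigma_r^2$ be the eigenvalues of the Gram matrix of $c_{\mu_1},\dots,c_{\mu_r}$. The best constant is then

$$\sum_{j>2k}\sigma_j^2 .\tag{4}$$

Indeed, the two restrictions change the operator $\mu\mapsto c_\mu$ by rank at most $2k$, so the Eckart–Young theorem gives the lower bound. Equality follows by removing the first $k$ singular directions from $\mathcal M$ and the next $k$ from $\mathcal T$.

Each auxiliary variable thus removes two principal components of the noise. Its equilibrium value can store one feature of the Jacobian, while its deviation from equilibrium serves as a Lagrange multiplier for one moment.

A recursion might try to reduce its noise by targeting an estimator that differs slightly from GMM. The next result shows that this does not help.

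**Theorem 2 (Local Minimax Bound).** Let Assumption 1 hold with efficient weighting. Define

$$\mathcal R_B(\delta)=\inf_h\ \sup_{P\in\mathcal P_\delta}B\operatorname{tr}(\Lambda_P-V_P),$$

where the infimum is over all recursions with batch size $B$ and $k=0$ that are consistent on $\mathcal P_\delta$. Then $\liminf_{B\to\infty}\mathcal R_B(\delta)\ge\operatorname{tr}K$ for every small $\delta$, and

$$\lim_{\delta\to0}\limsup_{B\to\infty}\mathcal R_B(\delta)=\operatorname{tr}K .$$

**Remark 1 (Comparison with SLIM).** With its weight and batch sizes held fixed, SLIM has $k=0$ and $B=B_G+B_g$. Writing $\Delta=G(z,\theta_0)-G_0$, we have

$$V_G=\Gamma_0^{-1}\mathbb E_0[\Delta'W\Omega_0W\Delta]\Gamma_0^{-1}\succeq K .$$

By (3), the unavoidable part of $V_G$ involves only the overidentifying directions, and only the variation in the Jacobian that the moments do not explain.

Counting all draws, (1) gives $\Lambda_0=(B/B_g)(V_0+V_G/B_G)$. Hence every split of the batch has $\operatorname{tr}\Xi_0\ge2(\operatorname{tr}V_0\operatorname{tr}V_G/B)^{1/2}$. Averaging $G(z_i,\theta)'Wg(z_j,\theta)$ over all pairs $i\ne j$ in one batch gives $\Xi_0\preceq2V_G/(B-1)$, by Lemma 1. This simple change attains the optimal order.

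## 4 Efficient Estimation

### 4.1 Near a Given Distribution

**Assumption 3 (Nondegenerate Jacobian).** For a basis $\mu_1,\dots,\mu_r$ of $\mathcal M$, the $dr$ components of $c_{\mu_1},\dots,c_{\mu_r}$ are linearly independent in $L^2(P_0)$.

This holds whenever the entries of $D^\perp$ have a nonsingular covariance matrix.

**Theorem 3 (Local Thresholds).** Let Assumptions 1 and 3 hold, and consider recursions with $k$ auxiliary variables that compute GMM.

(i) Some such recursion has $\Xi_0=0$ if and only if $k\ge r$.

(ii) There is a fixed batch size at which $\operatorname{tr}\Xi_0$ can be made arbitrarily small if and only if $k\ge dr/(d+1)$.

In both cases the recursions can be chosen stable, with the conclusion holding uniformly on a fixed $\mathcal P_\delta$.

Under efficient weighting, Lemma 2 shows that a consistent recursion with $\Lambda_P=V_P$ on $\mathcal P_\delta$ must compute GMM and have no noise. Attaining Chamberlain's bound on a neighborhood therefore costs exactly one auxiliary variable per overidentifying restriction.

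### 4.2 For Every Direction of the Jacobian

The recursions in Theorem 3 are tuned to $P_0$. SLIM needs no such tuning, because its mean Jacobian $G_P'WG_P$ is always positive definite. We now require the same robustness of a recursion without noise.

**Assumption 4 (Unknown Direction).** There is a distribution $Q$ under which $g(z,\theta_0)$ and $G(z,\theta_0)$ have mean zero and the differentiability conditions of Assumption 1 hold. The constant, the entries of $g$ and $G$ and, under efficient weighting, the distinct entries of $gg'$ are linearly independent in $L^2(Q)$.

Linear independence provides bounded $t_G\in L_0^2(Q)$, linear in $G\in\mathbb R^{m\times d}$, such that $\mathbb E_Q[gt_G]=0$ and $\mathbb E_Q[G(z,\theta_0)t_G]=G$. Under efficient weighting we also arrange $\mathbb E_Q[gg't_G]=0$. Let $\mathcal G$ be the set of matrices of rank $d$ in an open ball around zero on which $|t_G|\le1/2$.

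For $G\in\mathcal G$, the distribution $P_G=(1+t_G)Q$ satisfies the moment restrictions at $\theta_0$, has Jacobian $G$, and has a weight $W$ that does not depend on $G$. In an instrumental variables model, these are first stages pointing in all directions. Here differentiability of $h$ refers to $L^2(Q^B)$.

**Theorem 4 (Global Threshold).** Let Assumption 4 hold, and fix any $B\ge1$. The following are equivalent.

(a) Some recursion with $k$ auxiliary variables has, at each $P_G$ with $G\in\mathcal G$, a stable equilibrium $(\theta_0,\eta(G))$ that is continuous in $G$ and satisfies $\psi_{P_G}=A_{P_G}'g$ and $\Xi_{P_G}=0$.

(b) $k\ge m$.

Continuity follows from the implicit function theorem if the equilibrium is unique. The threshold is attained by

$$h(\theta,\eta;z)=\begin{pmatrix}G(z,\theta)'\eta\\ W^{-1}\eta-g(z,\theta)\end{pmatrix},\tag{5}$$

with $g(z,\theta)g(z,\theta)'$ in place of $W^{-1}$ under efficient weighting. The recursion of Sutton et al. (2009) therefore cannot be shortened by a single variable, however large the batch. The theorem includes just-identified models. There the update $h=G_0^{-1}g$ has no noise, but it requires advance knowledge of the direction of the Jacobian.

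## 5 An Instrumental Variables Example

Let $y=x\theta_0+u$ and $x=\pi'Z+v$. Here $Z\sim\mathcal N(0,I_m)$ is independent of the centered errors $(u,v)$, which have variances $\sigma_u^2,\sigma_v^2$ and correlation $\varrho\in(-1,1)$. Take $g=Z(y-x\theta)$ and $W=I_m$, so that $V_0=\sigma_u^2/\|\pi\|^2$.

For orthonormal vectors $e_a\perp\pi$ and $\mu_a=\sigma_ue_a$,

$$c_{\mu_a}=-\frac{\sigma_u}{\|\pi\|^2}\,(e_a'Z)\Big(x-\frac{\varrho\sigma_v}{\sigma_u}u\Big).$$

These functions are orthogonal and have equal norms. By (4), every recursion that computes GMM satisfies

$$\frac{\Lambda_0}{V_0}\ge1+\frac{(m-1-2k)_+}{B-1}\left(1+\frac{\sigma_v^2(1-\varrho^2)}{\|\pi\|^2}\right).$$

Suppose there are 100 instruments, the first-stage $R^2$ is 1%, and $\varrho=1/2$. With $B=512$ and $k=0$, the variance is at least 15 times that of GMM on the same number of observations. The three thresholds are 50, 99 and 100.

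## 6 Conclusion

Jacobian-batch noise is a general cost of stochastic approximation in overidentified models. Its smallest size is a curvature of the model divided by the batch size, and the number of variables needed to remove it is determined exactly.

The results concern time-invariant smooth updates and their asymptotic variance. The constructions in Theorems 1 and 3 are locally stable, and we do not claim that they converge from arbitrary starting values. Some of them divide by a small constant and serve only to establish sharpness. When $m$ extra variables are affordable, (5) is the simpler choice. Finite-sample bounds remain a subject for further work.

## Appendix A: Proofs of Main Results

The proofs use the equilibrium map $S$, the space $\mathcal V_P=\ker DS$, the kernels $\kappa_j$, and Lemmas 1–3, all given in Appendix B. For $\mu\in\mathcal M$, write $n_\mu=g'\Omega_0^{-1}\mu$. The map $\mu\mapsto n_\mu$ is an isometry, $n_\mu\perp\mathcal T$, and $\mathbb E_0[gn_\mu]=\mu$. We can always increase $k$ by adding idle variables, whose component of $h$ is the variable itself.

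### A.1 Proof of Theorem 1

*Part (i).* Set $\mathcal T_*=\mathcal T\cap\mathcal V_0$ and $\mathcal M_*=\{\mu\in\mathcal M:n_\mu\in\mathcal V_0\}$. The first $d$ coordinates of $DS[v]$ equal $-A_0'\mathbb E_0[gv]$. They vanish on $\mathcal T$ and on every $n_\mu$, so both codimensions are at most $k$.

Lemmas 2 and 3 give

$$2\,\mathbb E_0[\kappa_2(z_1,z_2)n_\mu(z_1)t(z_2)]=\mathbb E_0[c_\mu t]$$

for $\mu\in\mathcal M_*$ and bounded $t\in\mathcal T_*$. By density, this holds for all $t\in\mathcal T_*$. For orthonormal bases $(\mu_a)$ and $(t_b)$, the functions $n_{\mu_a}\otimes t_b$ and $t_b\otimes n_{\mu_a}$ form an orthonormal family. Symmetry of $\kappa_2$ and Bessel's inequality yield $\mathbb E_0[\kappa_2\kappa_2']\succeq K(\mathcal M_*,\mathcal T_*)/2$. Lemma 1 completes the proof.

*Part (ii).* In Lemma 3, choose a basis whose last elements span $\mathcal M_*$. Split $g^\perp=(g^1,g^2)$ and $X=(X_1,X_2)$ so that the second blocks correspond to $\mathcal M_*$. Pad $g^1$ and $X_1$ with zeros so that $g^1\in\mathbb R^k$. Let $\tau_1,\dots,\tau_k$ span the orthogonal complement of $\mathcal T_*$ in $\mathcal T$.

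The derivative of $f\mapsto X_2(\theta_0,(1+f)P_0)$ at zero has the form $\mathbb E_0[\chi f]$, where $\chi$ has entries in $L_0^2(P_0)$. Decompose

$$\chi=\chi_*+\sum_{j=1}^kL_j\tau_j+\sum_{l=1}^mC_lg_l ,$$

where $L_j,C_l$ are constant matrices and $\chi_*$ has entries in $\mathcal T_*$. By Lemma 3, $\mathbb E_0[\chi_*\chi_*']=K(\mathcal M_*,\mathcal T_*)$.

Let a bar denote expectation under $P$. For $\varepsilon\in(0,1]$, put $\zeta=\eta-\varepsilon\bar\tau$ and $w=\rho(2-\rho)$. Define the two blocks of $U$ by

$$U^\theta=w\Big\{\bar g^0+X_1\zeta+\Big(X_2+\varepsilon^{-1}\sum_jL_j\zeta_j-\sum_lC_l\bar g_l\Big)\bar g^2\Big\},\qquad U^\eta=\zeta-\bar g^1 .$$

These are polynomials in expectations, of degree at most some $B_0$ that does not depend on $\varepsilon$. They define a symmetric $h$ for every $B\ge B_0$.

For $P\in\mathcal P_\delta$, the state $(\theta_P,\varepsilon\bar\tau)$ has $\bar g=0$ and $\zeta=0$, so it is an equilibrium. The differential of $U$ there, jointly in the state and the distribution, is

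$$\mathrm dU^\theta=w(\mathrm d\bar g^0+X_1\,\mathrm d\zeta+X_2\,\mathrm d\bar g^2),\qquad \mathrm dU^\eta=\mathrm d\zeta-\mathrm d\bar g^1 .\tag{6}$$

Thus $H_P$ depends on neither $\varepsilon$ nor $B$, and $H_0$ is block triangular with identity diagonal blocks. The recursions are therefore stable on a common $\mathcal P_\delta$. By (6) and Lemma 3,

$$R\,(w^{-1}\mathrm dU^\theta-X_1\,\mathrm dU^\eta)=A_P'\,\mathrm d\bar g .$$

Varying the state gives $M_P=R\,(w^{-1}I,\,-X_1)$. Varying the distribution then gives $\psi_P=A_P'g$, so the recursion computes GMM.

At $P_0$, we have $M_0=(I,0)$ and $s_0=(\theta_0,0)$. Also $w=1-(1-\rho)^2=1+O(\|f\|^2)$. The quadratic part of $M_0U(s_0,f)$ is therefore $\mathbb E_0[\chi_*f]\,\mathbb E_0[g^2f]$ plus $\varepsilon$ times a fixed quadratic form. Hence

$$\kappa_2=\tfrac12\{\chi_*(z_1)g^2(z_2)+\chi_*(z_2)g^2(z_1)\}+O(\varepsilon)\quad\text{in }L^2 .$$

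Since $\chi_*\perp g^2$ and $\operatorname{Var}_0(g^2)=I$, we obtain $2\mathbb E_0[\kappa_2\kappa_2']=K(\mathcal M_*,\mathcal T_*)+O(\varepsilon)$. The kernels $\kappa_3,\dots,\kappa_{B_0}$ are bounded in $L^2$ uniformly in $\varepsilon$ and $B$, and the higher ones vanish. Take $\varepsilon=1/B$ and apply Lemma 1. ∎

### A.2 Proof of Theorem 2

*Upper bound.* Use the preceding construction with $k=0$. Its $U$ does not depend on $B$. Lemma 1 gives $B\operatorname{tr}\Xi_P\to2\mathbb E_P\|\kappa_2\|^2$ uniformly on $\mathcal P_\delta$. The kernel $\kappa_2$ is a finite sum of products of centered functions, and both the functions and the coefficients are continuous in $(\theta_P,P)$. The limit therefore tends to $\operatorname{tr}K$ uniformly as $\delta\to0$.

*Lower bound.* Take a sequence of recursions with $B\to\infty$ whose suprema converge to a finite number $\mathcal R$. Let $a_B$ be the matrix $a_P$ of Lemma 2 for the recursion with batch size $B$. Fix bounded orthonormal $t_1,\dots,t_q\in\mathcal T$. For small $\beta$, put

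$$f_u=\sum_bu_bt_b,\qquad P_u=(1+f_u)P_0,\qquad u\in[0,\beta]^q .$$

Below, $o(1)$ is uniform in $u$ and vanishes as $B\to\infty$ and then $\beta\to0$.

By (10), $a_B(u)\to A_{P_u}$ uniformly on the cube. In the coordinates of Lemma 3, we can therefore write

$$a_B(u)'g=R_B(u)\{g^0+X_B(u)g^\perp\},$$

where $R_B=I+o(1)$, $X_B=o(1)$, and $X_B(u)\to X(\theta_0,P_u)$ uniformly. The equilibrium equals $\theta_0$ throughout the cube, so $X_B$ is rational in $u$ and hence smooth.

Let $\mu_a(u)\in\mathbb R^m$ be the vector on which the linear forms $g^0$ and $g^\perp$ take the values $-X_B(u)e_a$ and $e_a$, where $e_a$ is the $a$th coordinate vector. Writing $\partial_b=\partial/\partial u_b$, we have

$$a_B'\mu_a(u)=0,\qquad(\partial_ba_B)'\mu_a(u)=R_B(\partial_bX_B)e_a .$$

The functions $g'\Omega_{P_u}^{-1}\mu_a(u)$ and $t_b/(1+f_u)$ lie in $\mathcal V_{P_u}$, and their joint Gram matrix under $P_u$ is $I+o(1)$. Lemmas 1 and 2 and Bessel's inequality give, in the Frobenius norm,

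$$(B-1)\operatorname{tr}\Xi_{P_u}\ge(1-o(1))\sum_b\|\partial_bX_B(u)\|_F^2 .$$

Average over the cube and apply Jensen's inequality. The average of $\partial_bX_B$ is a difference of two face averages of $X_B$, divided by $\beta$. It therefore converges to the average of $\partial_bX$ as $B\to\infty$. Letting $\beta\to0$ and using Lemma 3, we get

$$\mathcal R\ge\sum_{a,b}\|\mathbb E_0[c_{\mu_a}t_b]\|^2 .$$

Bounded functions are dense in $\mathcal T$, so the supremum of the right side over $t_1,\dots,t_q$ is $\operatorname{tr}K$. ∎

### A.3 Proof of Theorem 3

*Necessity in (i).* If $\Xi_0=0$, then $\kappa_2=0$ by Lemma 1. The space $\mathcal V_0$ has codimension at most $k$ in $\{n_\mu:\mu\in\mathcal M\}\oplus\mathcal T$. Let $j$ be the codimension of $\mathcal T_*=\mathcal V_0\cap\mathcal T$ in $\mathcal T$. Let $i$ be the codimension in $\mathcal M$ of the projection $\mathcal M_*=\{\mathbb E_0[gv]:v\in\mathcal V_0\}$. Then $i+j$ is the codimension of $\mathcal V_0$, so $i+j\le k$.

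Lemmas 2 and 3 give $\mathbb E_0[c_\mu t]=0$ for all $\mu\in\mathcal M_*$ and $t\in\mathcal T_*$. By Assumption 3, $j\ge d(r-i)$. Hence $k\ge i+d(r-i)\ge r$.

*Necessity in (ii).* If $B=1$, then $\Xi_0=0$ and part (i) applies. Let $B\ge2$ and $k<d(r-k)$. Let $\lambda>0$ be the smallest eigenvalue of the Gram matrix in Assumption 3, computed in an orthonormal basis.

For the subspaces of Theorem 1(i), the Gram matrix associated with $\mathcal M_*$ has order at least $d(r-k)$ and eigenvalues at least $\lambda$. Projection onto $\mathcal T_*$ changes it by rank at most $k$ and leaves it positive semidefinite. Therefore

$$\operatorname{tr}\Xi_0\ge\frac{\lambda\{d(r-k)-k\}}{B-1}>0$$

for every such recursion.

*Sufficiency.* It is enough to treat $d(r-k)\le k\le r$. Split $g^\perp=(g^1,g^2)$ with $g^1\in\mathbb R^k$, and split $X=(X_1,X_2)$ accordingly. Choose a linear injection $\iota$ of the $d\times(r-k)$ matrices into $\mathbb R^k$, with linear left inverse $\iota^-$. Set

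$$\zeta=\rho^2(\eta-\varepsilon\,\iota X_2),\qquad U^\theta=\bar g^0+X_1\zeta+\varepsilon^{-1}(\iota^-\eta)\,\bar g^2,\qquad U^\eta=\zeta-\bar g^1 .$$

Because $\rho X$ is a polynomial, so are $\zeta$ and $X_1\zeta$, with degrees that do not depend on $\varepsilon$. Fix $B$ at least as large as these degrees.

The equilibrium is $(\theta_P,\varepsilon\,\iota X_2(\theta_P,P))$, and (6) holds there with $w=1$. As $\varepsilon,\delta\to0$, $H_P$ approaches a block triangular matrix with identity diagonal blocks. For a fixed small $\delta$ and all small $\varepsilon$, the recursion is therefore stable. It computes GMM, with $M_P=R\,(I,-X_1)$, by the argument following (6).

Now hold the state at $s_P$ and vary the distribution. The polynomials $\zeta$ and $X_1\zeta$ have coefficients of order $\varepsilon$, and $\varepsilon^{-1}\iota^-\eta$ is the constant $X_2(\theta_P,P)$. Consequently

$$\phi_P=\frac1B\sum_iA_P'g(z_i,\theta_P)+O(\varepsilon)\quad\text{in }L^2,$$

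uniformly on $\mathcal P_\delta$. Thus $\Xi_P=O(\varepsilon^2)$. If $k=r$, the second block is absent and $\eta_P=0$. The remainder then vanishes, and $\Xi_P=0$. ∎

### A.4 Proof of Theorem 4

*Sufficiency.* Average (5) over the batch. The equilibrium is $(\theta_0,0)$, and

$$H=\begin{pmatrix}0&G'\\-G&W^{-1}\end{pmatrix}.$$

For a unit eigenvector $(x,y)$, the real part of the eigenvalue is $y^*W^{-1}y$. This is positive, because $y=0$ would force $Gx=0$ and hence $x=0$. Solving $H(x,y)=(0,-g)$ gives $x=A'g$. Hence $\phi=B^{-1}\sum_iA'g(z_i,\theta_0)$, which proves (a).

*Necessity.* Suppose that (a) holds with $k\le m-1$. After adding idle variables, $k=m-1$, and the state has dimension $n=m+d-1$. Transform $g$ linearly and shrink $\mathcal G$ so that $W$ is a multiple of the identity and $\mathcal G$ consists of the matrices of rank $d$ with spectral norm below 2. Then $A(G)=G(G'G)^{-1}$.

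We first restrict the level sets of $\eta$, and then contradict stability.

**Step 1: Level sets.** Write $h(\eta)=h(\theta_0,\eta;\cdot)$ and $\hat g=B^{-1}\sum_ig(z_i,\theta_0)$. Under $Q^B$, define

$$F(\eta)=\mathbb E[h(\eta)\hat g']\,\mathbb E[\hat g\hat g']^{-1},\qquad\Sigma(\eta)=\mathbb E[(h-F\hat g)(h-F\hat g)'] .$$

Both are continuously differentiable. Put

$$L(\eta)=\ker\Sigma(\eta)\subset\mathbb R^n,\qquad E(\eta)=F(\eta)'L(\eta)\subset\mathbb R^m .$$

Condition (a) says that $M(G)h(\eta(G))=A(G)'\hat g$ almost surely. So the rows of $M(G)$ lie in $L(\eta(G))$, and

$$M(G)F(\eta(G))=A(G)',\qquad\operatorname{col}G\subset E(\eta(G)).\tag{7}$$

The function $u(\eta,G)=\mathbb E_{P_G}[h(\eta)]$ is a polynomial in $G$. For $w\in L(\eta)$, we have $w'u(\eta,G)=0$ for every $G$. By the implicit function theorem and the assumed continuity, $\eta(G)$ is continuously differentiable, with

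$$H(G)\begin{pmatrix}0\\D\eta(G)\end{pmatrix}=-\partial_Gu(\eta(G),G).\tag{8}$$

Hence $j=\operatorname{rank}D\eta(G)$ satisfies $\dim L(\eta(G))+j\le n$.

Call $G$ *regular* if $j$ is constant near $G$. Regular points form a dense open set. At a regular point, the level set of $\eta$ is locally a manifold of codimension $j$. By (7), it lies in the linear space

$$\mathcal E=\{\tilde G:\operatorname{col}\tilde G\subset E(\eta(G))\},$$

which has codimension $d(m-\ell)$, where $\ell=\dim E(\eta(G))\le\dim L$. Therefore

$$\ell+d(m-\ell)\le\dim L+j\le m+d-1 .\tag{9}$$

The first expression minus the last equals $(d-1)(m-\ell-1)$. So either $d\ge2$ and $\ell=m$, or equality holds throughout (9). In the second case, call $G$ *tight*.

At a tight point, $\dim L=\ell$ and $j=d(m-\ell)$. The level set then contains an open subset of $\mathcal E$, so the polynomial $u(\eta(G),\cdot)$ vanishes on all of $\mathcal E$. The level set is closed in $\mathcal E\cap\mathcal G$ by continuity, and open in it by local uniqueness of equilibria. Thus $\eta$ is constant on the component of $\mathcal E\cap\mathcal G$ that contains $G$. The set $\mathcal E\cap\mathcal G$ is connected if $\ell>d$ and has two components if $\ell=d$.

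**Step 2: If $r\ge1$, no regular point has $\ell=d$.** Suppose one does. It is tight, so $\dim L=d$ and $k=dr$. Let

$$\mathcal S=\{G:G'G=I_d\},\qquad Z=\{\eta:\dim L(\eta)>d\},\qquad O=\eta(\mathcal S)\setminus Z .$$

The set $Z$ is closed. The set $O$ is nonempty, because each component of $\mathcal E\cap\mathcal G$ meets $\mathcal S$.

Take any $G$ with $\eta(G)\notin Z$, and choose $k$ independent rows of $\Sigma(\eta(G))$. For nearby $\eta$, their common kernel is a continuously differentiable family of $d$-planes. It equals $L(\eta)$ whenever $\dim L(\eta)\ge d$. Applying $F(\eta)'$ gives a continuously differentiable map $\nu$ into the Grassmannian of $d$-planes in $\mathbb R^m$. By (7),

$$\nu(\eta(\tilde G))=\operatorname{col}\tilde G\quad\text{for }\tilde G\text{ near }G .$$

The Grassmannian has dimension $dr=k$, and $\operatorname{col}$ is a submersion on both $\mathcal G$ and $\mathcal S$. Hence $D\eta$ has rank $k$ at $G$, also along $\mathcal S$ when $G\in\mathcal S$.

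It follows that every such $G$ is regular and tight, and that $O$ is open. The local maps $\nu$ agree with $E$ on $O$, and Step 1 shows that this map is at most two-to-one. Since $\eta(\mathcal S)$ is compact, $O$ is bounded and $\partial O\subset Z$.

For $\eta^*\in Z$, the matrix $\partial_Gu(\eta^*,G)$ has rank at most $k-1$ for every $G$. Moreover, $\partial_Gu$ is Lipschitz in $\eta$ on bounded sets, and $H^{-1}$ is bounded on $\mathcal S$. For $G\in\mathcal S$ with $\eta(G)\in O$, equation (8) therefore bounds the $k$th singular value of $D\eta(G)$ by a constant times $\operatorname{dist}(\eta(G),\partial O)$. The other singular values are bounded. The chain rule now gives

$$|\det D\nu(\eta)|\ge\frac{c}{\operatorname{dist}(\eta,\partial O)}\quad\text{on }O$$

for some $c>0$. The right side has infinite integral over $O$, as one sees by integrating along parallel lines. By the area formula, the integral of the left side is at most twice the volume of the Grassmannian. This is a contradiction.

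Consequently, when $r\ge1$, $\eta$ is constant on all of $\mathcal E\cap\mathcal G$ at every tight point.

**Step 3: The case $d=1$.** Every regular point is tight, and $-G\in\mathcal E$. Hence $\eta(-G)=\eta(G)$; this is trivial if $m=1$. By (7), the vector $M(G)'+M(-G)'$ belongs to $L$ and is annihilated by $F'$. Since $\dim L=\ell$, the map $F'$ is injective on $L$. Thus $M(-G)=-M(G)$ at regular points, and everywhere by continuity.

By Borsuk's theorem, an odd continuous self-map of a sphere is onto. Applied to $M/\|M\|$ on the unit sphere of $\mathbb R^m$, this gives $M(G)=-ce_1'$ for some $G$ and $c>0$. Since $MH=e_1'$, the matrix $H(G)$ has eigenvalue $-1/c$. This contradicts stability.

**Step 4: If $d\ge2$, then $F(\eta(G))$ always has rank $m$.** A tight point would have $\ell=m-1$ and $j=d$, and Step 2 would give $m-1>d$. All nearby points would be tight, and two of them would have different values of $\eta$. Their hyperplanes $E$ intersect in dimension at least $m-2\ge d$. A matrix in $\mathcal G$ with columns in that intersection would take both values of $\eta$, which is impossible.

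Hence $\ell=m$ and $j\le d-1$ at regular points. By density, $j\le d-1$ everywhere.

Suppose that $F(\eta(G))\mu=0$ for some $G$ and $\mu\ne0$. By (7), $G'\mu=0$, so $\tilde G\mapsto A(\tilde G)'\mu$ has derivative of rank $d$ at $G$. This map also equals $M(\tilde G)\cdot F(\eta(\tilde G))\mu$. The first factor is continuous and the second vanishes at $G$. The derivative therefore factors through $D\eta(G)$, which has rank at most $d-1$. This contradiction proves the claim.

**Step 5: The case $d\ge2$.** Let $\mathrm{St}(n,p)$ be the space of $n\times p$ matrices of rank $p$. We use the following facts about cohomology with $\mathbb Z/2$ coefficients (Borel, 1953; Mimura and Toda, 1991).

- There are nonzero classes $x_i\in H^i(SO(n))$, $1\le i<n$, compatible with the standard inclusions of these groups. Group multiplication pulls $x_i$ back to $x_i\otimes1+1\otimes x_i$.
- For $p<n$, the projection $SO(n)\to\mathrm{St}(n,p)$ onto the first $p$ columns is injective in cohomology. Its image contains $x_{n-p},\dots,x_{n-1}$.

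For $T\in SO(m)$, let $G_T$ be its first $d$ columns, so that $A(G_T)=G_T$. By stability, $(1-\lambda)H+\lambda I$ is invertible for $\lambda\in[0,1]$. Hence $T\mapsto M(G_T)'$ is null-homotopic in $\mathrm{St}(n,d)$.

The matrices $\{(1-\lambda)I+\lambda FF'\}M'$ have rank $d$ for all $\lambda\in[0,1]$, by (7) and Step 4. Their endpoint

$$\Phi(T)=F(\eta(G_T))\,G_T$$

is therefore null-homotopic too.

Since $n-d=m-1$, there is a class $\xi\in H^{m-1}(\mathrm{St}(n,d))$ corresponding to $x_{m-1}$. The map $(F,T)\mapsto FG_T$ on $\mathrm{St}(n,m)\times SO(m)$ pulls $\xi$ back to $\xi_1\otimes1+1\otimes x_{m-1}$, where $\xi_1\in H^{m-1}(\mathrm{St}(n,m))$ corresponds to $x_{m-1}$. To check this, pull back further to $SO(n)\times SO(m)$. That step is injective because $n>m$, and there the map is induced by group multiplication. Hence

$$\Phi^*\xi=(F\circ\eta)^*\xi_1+x_{m-1}.$$

By Step 4, $F\circ\eta$ factors through the open subset of $\mathbb R^{m-1}$ on which $F$ has rank $m$. Such a set has no cohomology in degree $m-1\ge1$. Thus $\Phi^*\xi=x_{m-1}\ne0$, so $\Phi$ is not null-homotopic. This contradiction completes the proof. ∎

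## Appendix B: Technical Setup and Supporting Lemmas

### B.1 Setup

Fix a consistent recursion and $P\in\mathcal P_\delta$. The norms of $L^2(P)$ and $L^2(P_0)$ are equivalent. For $f\in L_0^2(P)$, write

$$U(s,f)=\mathbb E_P\Big[h(s;z_1,\dots,z_B)\prod_i\{1+f(z_i)\}\Big].$$

This function and its derivatives in $f$ are continuously differentiable. The implicit function theorem gives a local solution $S(f)$ of $U(S(f),f)=0$, with $S(0)=s_P$ and

$$DS[v]=-H_P^{-1}U_f(s_P,0)[v].$$

The first $d$ coordinates of $DS[v]$ are $-\mathbb E_P[\psi_Pv]$. By Assumption 2, $S(f)$ is the equilibrium at $(1+f)P$ whenever this distribution lies in $\mathcal P_\delta$ and $\|f\|_\infty$ is small. Put $\mathcal V_P=\ker DS$, and let $\mathcal T_P$ be the analogue of $\mathcal T$ at $P$.

Expand

$$M_PU(s_P,f)=\sum_{j=1}^B\mathbb E_P[\kappa_j(z_1,\dots,z_j)f(z_1)\cdots f(z_j)],$$

where each $\kappa_j$ is symmetric and has mean zero in each argument. Then $\kappa_1=\psi_P$. We set $\kappa_j=0$ for $j>B$.

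We use two elementary facts. First, bounded functions are dense in every closed subspace of $L^2(P)$ of finite codimension. Second, a polynomial of degree at most $B$ in expectations of square-integrable functions is the mean of a symmetric square-integrable $h$. To construct $h$, evaluate the factors of each monomial at distinct observations and average over permutations.

### B.2 Key Lemmas

**Lemma 1.** We have

$$\Xi_P\succeq\sum_{j=2}^BB\binom Bj^{-1}\mathbb E_P[\kappa_j\kappa_j'],$$

with equality if $h$ is symmetric in the observations. The term $j=2$ equals $2\mathbb E_P[\kappa_2\kappa_2']/(B-1)$.

**Lemma 2.** For a consistent recursion, the following hold.

(i) $\psi_P=a_P'g(\cdot,\theta_P)$ for a matrix $a_P$ with $a_P'G_P=I$. Under efficient weighting,

$$\Lambda_P-V_P=(a_P-A_P)'\Omega_P(a_P-A_P)+\Xi_P .\tag{10}$$

(ii) Let $v\in\mathcal V_P$, let $t\in\mathcal T_P\cap\mathcal V_P$ be bounded, and put $P_\epsilon=(1+\epsilon t)P$. Then

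$$\frac{\mathrm d}{\mathrm d\epsilon}\,a_{P_\epsilon}'\mathbb E_P[gv]\Big|_{\epsilon=0}=2\,\mathbb E_P[\kappa_2(z_1,z_2)v(z_1)t(z_2)] .$$

For the last lemma, define $A(\theta,P)$ by the formula for $A_P$, with all expectations evaluated at $\theta$. Given an orthonormal basis $\mu_1,\dots,\mu_r$ of $\mathcal M$, let $g^0=A_0'g$ and $g^\perp=(\mu_a'\Omega_0^{-1}g)_{a\le r}$.

**Lemma 3.** Near $(\theta_0,P_0)$ there are matrices $R$ and $X$, equal to $I$ and $0$ at that point, such that

$$A(\theta,P)'g=R(\theta,P)\{g^0+X(\theta,P)g^\perp\}$$

as linear forms in $g$. There is a scalar polynomial $\rho$ in the expectations that define $A$, equal to 1 at $(\theta_0,P_0)$, such that $\rho X$ is also a polynomial in them. Along $(1+\epsilon t)P_0$ with $t\in\mathcal T$ and $\theta=\theta_0$, the derivative at $\epsilon=0$ of $A'\mu$ is $\mathbb E_0[c_\mu t]$ for $\mu\in\mathcal M$. The derivative of the $a$th column of $X$ is $\mathbb E_0[c_{\mu_a}t]$.

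### B.3 Proofs of Lemmas

*Proof of Lemma 1.* Symmetrizing $\phi_P$ is an orthogonal projection. It preserves every $\kappa_j$ and cannot increase the variance. A symmetric $\phi_P$ has the decomposition of Hoeffding (1948),

$$\phi_P=\sum_{j=1}^B\binom Bj^{-1}\sum_{|I|=j}\kappa_j(z_I),$$

whose terms are mutually orthogonal. Take variances, multiply by $B$, and subtract the term $j=1$. ∎

*Proof of Lemma 2.* (i) A bounded $t\in\mathcal T_P$ leaves $\theta_P$ unchanged, so $\mathbb E_P[\psi_Pt]=0$. By density, $\psi_P=a_P'g$ for some $a_P$.

Choose a vector $f$ of $m$ bounded centered functions with $\mathbb E_P[gf']=I$. For $\theta$ near $\theta_P$, let

$$b(\theta)=-\mathbb E_P[g(z,\theta)f']^{-1}\mathbb E_P[g(z,\theta)] .$$

Then $(1+b(\theta)'f)P$ belongs to $\mathcal P_\delta$ and has parameter $\theta$. The derivative of $b$ at $\theta_P$ is $-G_P$. Differentiating the first $d$ coordinates of $S(b(\theta)'f)$ gives $I=a_P'G_P$. Under efficient weighting,

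$$(a_P-A_P)'\Omega_PA_P=(a_P-A_P)'G_P\Gamma_P^{-1}=0,$$

which yields (10).

(ii) For small $\epsilon$, $P_\epsilon$ belongs to $\mathcal P_\delta$ and has parameter $\theta_P$. By the definition of $\psi$,

$$a_{P_\epsilon}'\mathbb E_P[gv]=\mathbb E_P[\psi_{P_\epsilon}v]=M_{P_\epsilon}U_f(s_{P_\epsilon},\epsilon t)[v].$$

Because $t\in\mathcal V_P$, we have $s_{P_\epsilon}=s_P+o(\epsilon)$. Because $v\in\mathcal V_P$, we have $U_f(s_P,0)[v]=0$. Hence

$$U_f(s_{P_\epsilon},\epsilon t)[v]=\epsilon\,U_{ff}(s_P,0)[v,t]+o(\epsilon).$$

Finally, $M_{P_\epsilon}\to M_P$, and $M_PU_{ff}(s_P,0)[v,t]=2\mathbb E_P[\kappa_2(z_1,z_2)v(z_1)t(z_2)]$. ∎

*Proof of Lemma 3.* The linear map $g\mapsto(g^0,g^\perp)$ is invertible. Express $A(\theta,P)'g$ in these coordinates. The coefficient of $g^0$ equals $I$ at the base point, and factoring it out defines $R$ and $X$. The construction uses only sums, products, and inverses of matrices that are nonsingular at the base point. Clearing denominators gives $\rho$.

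For $\mu\in\mathcal M$, we have $G_0'W_0\mu=0$. The derivative of $A'\mu=\Gamma^{-1}G'W\mu$ is therefore

$$\Gamma_0^{-1}(\dot G'W_0+G_0'\dot W)\mu .$$

Here $\dot G=\mathbb E_0[G(z,\theta_0)t]$. Under fixed weighting $\dot W=0$, and under efficient weighting $\dot W=-W_0\mathbb E_0[gg't]W_0$. In both cases the derivative equals $\Gamma_0^{-1}\mathbb E_0[Dt]'W_0\mu$. This is $\mathbb E_0[c_\mu t]$, because $t$ is orthogonal to the constant and to $g$. The last assertion follows from $A'\mu_a=RXe_a$, since $R=I$ and $X=0$ at the base point. ∎
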